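\documentclass[lettersize,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\mb}{\bar{\mu}}

\begin{document}

\title{When More Energy Means Less Waiting: Battery Thresholds in Age-of-Actuation-Optimal Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a transmitter that sends commands over an erasure channel to an energy-harvesting actuator with a finite battery. For Bernoulli energy arrivals, Nikkhah, Ephremides, and Pappas proved that the policy minimizing the average age of actuation (AoA) has a threshold in the age, and asked whether it also has a threshold in the battery level. We prove that it does. We also determine exactly which i.i.d.\ harvest distributions guarantee this structure. For every nondecreasing age penalty of polynomial growth and every nonnegative transmission price, the optimal age thresholds are nonincreasing over the nonempty battery levels. The ordering extends to the empty battery, for all capacities, channels, penalties, and prices, if and only if $u_{n+1}/u_n\le u_1/u_0$ whenever $u_n>0$, where $u$ is the invariant measure of the M/G/1-type chain driven by the harvests. Binomial, Poisson, and geometric harvests pass this test. For Bernoulli arrivals and the plain average AoA, we further show that no threshold exceeds $\lceil 3/\lambda\rceil$, where $\lambda$ is the energy-arrival probability, and we give in closed form, for every capacity, the region in which always transmitting is optimal.
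\end{abstract}

\section{Introduction}
The Age of Information (AoI) \cite{kaul} records how recently a destination was updated. If the update is a command, and the destination runs on harvested energy, then a delivered update may still go unexecuted. The Age of Actuation (AoA) \cite{nep-sem,nep} accounts for this by counting the slots since a command was last carried out.

Nikkhah, Ephremides, and Pappas \cite{nep} formulated the minimization of the average AoA as a Markov decision process (MDP) whose state consists of the AoA and the battery level. Their structural theorem \cite[Theorem~2]{nep} states that, at a fixed battery level, transmission is optimal from some age onward. In their computations, transmission also remained optimal when the battery level was raised at a fixed age. They left this second property as an open question \cite[Remark~4]{nep}.

The question is delicate because the transmitter decides before the harvest of the current slot is known. A command sent to an empty battery is executed only if energy arrives in the same slot. A command sent to a battery holding one unit is executed even if nothing arrives, and it then takes the last unit. An empty battery can therefore make transmission more attractive. We show that this effect never breaks the threshold structure under Bernoulli arrivals, and we identify the harvest distributions under which it can.

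\subsection{Related Work}
\subsubsection{Threshold Policies}
The closest results outside \cite{nep} concern the AoI of an energy-harvesting source in continuous time, with Poisson unit arrivals and an error-free channel. Arafa \emph{et al.} \cite{arafa} characterize battery-dependent thresholds for that model. Bacinoglu \emph{et al.} \cite[Theorems~2 and~3]{bacinoglu} prove, for a broad class of nondecreasing penalties, that the thresholds can be taken nonincreasing in the battery level, and that the penalty at the full-battery threshold equals the optimal cost. Theorems~\ref{th:main}(i) and~\ref{th:loc}(i) below are counterparts of these two results. In that model no decision is taken at an empty battery, so the effect described above does not arise. In discrete time, thresholds in the age variable are established in \cite{hatami,ceran}.

\subsubsection{Nonmonotone and Greedy Policies}
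Monotonicity in the battery level cannot be taken for granted. It can fail for delay-optimal transmission \cite{sayedana}, and for AoI minimization with several sources of different energy costs \cite{gindullina}. Those works give counterexamples, whereas we obtain a necessary and sufficient condition for the actuation model. Regarding greedy operation, \cite{arafa-er} shows that a unit-battery Poisson source without feedback should transmit at every energy arrival once the erasure probability reaches $1/2$. For the AoA, \cite{nep} computes the cost of always transmitting and locates the greedy region by simulation.

\subsection{Contribution}
We keep the model of \cite{nep}, but allow an untruncated age, a general age penalty, a transmission price, and several energy units per slot. The contributions are as follows:
\begin{itemize}
\item We prove the battery-threshold property in the model of \cite{nep}, for every capacity and every age truncation (Corollary~\ref{cor:open}).
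\item For i.i.d.\ harvests, we prove that the thresholds are ordered over the nonempty levels. We also give an explicit condition on the harvest distribution that is necessary and sufficient for the full battery-threshold property to hold for all capacities, channels, penalties, and prices (Theorem~\ref{th:main}).
\item For the average AoA without a transmission price, we express the full-battery threshold through the optimal cost. Under Bernoulli arrivals, we bound all thresholds independently of the channel and the capacity (Theorem~\ref{th:loc}).
\item For the same objective and Bernoulli arrivals, we find the exact greedy region for every capacity (Theorem~\ref{th:greedy}).
\end{itemize}

\section{System Model}
We describe the evolution of the battery and then the timeliness metric.

\subsection{System Dynamics}
At the start of slot $k$, the transmitter knows the past AoA values and battery levels, and chooses $d(k)=1$ (transmit) or $d(k)=0$ (idle). The channel indicator $M(k)\in\{0,1\}$ and the harvest $\Lambda(k)\in\{0,1,2,\dots\}$ are realized after this choice. They form two independent i.i.d.\ sequences. With $\Lambda$ a generic harvest, we write
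\begin{equation}
\mu=\Pr\{M(k)=1\},\qquad \lambda=\Pr\{\Lambda\ge1\},\qquad Q_j=\Pr\{\Lambda>j\},\quad j\ge0,
\end{equation}
and $\mb=1-\mu$, $\lb=1-\lambda$. Throughout, $0<\mu\le1$ and $0<\lambda<1$. The battery capacity is an integer $B_m\ge1$.

An actuation takes one energy unit, either stored or just harvested. The actuation indicator $\omega(k)$ and the battery level $B(k)$ at the end of the slot satisfy
\begin{equation}
\omega(k)=d(k)M(k)\ind{B(k-1)+\Lambda(k)\ge1},\qquad
B(k)=\min\{B(k-1)+\Lambda(k)-\omega(k),\,B_m\}.
\end{equation}
We speak of \emph{Bernoulli arrivals} when $\Lambda\in\{0,1\}$. The dynamics are then those of \cite{nep}.

\subsection{Considered Timeliness Metric}
The AoA is $A(k)=1$ if $\omega(k)=1$, and $A(k)=A(k-1)+1$ otherwise. A \emph{penalty} is a nondecreasing function $c:\{1,2,\dots\}\to[0,\infty)$ bounded by a polynomial. The choice $c(a)=a$ gives the average AoA. The choice $c(a)=\min\{a,A_m\}$ gives the problem with the age truncated at $A_m$, which is the one solved in \cite{nep}.

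\section{Age of Actuation (AoA) Optimization}
In this section, we set up the optimality equation and derive the structure of the optimal policy.

\subsection{MDP Characterization}
\noindent\textbf{States}: $s(k)=(A(k),B(k))\in S=\{1,2,\dots\}\times\{0,\dots,B_m\}$. Every function $f$ on $S$ is extended by $f(a,b)=f(a,B_m)$ for $b>B_m$.

\noindent\textbf{Actions}: $d\in\{0,1\}$ in every state.

\noindent\textbf{Instant Cost}: $c(a)+\kappa d$ in state $(a,b)$, where $\kappa\ge0$ is the transmission price. In \cite{nep}, $\kappa=0$.

\noindent\textbf{Dynamics}: For a function $f$ on $S$, define
\begin{equation}\label{eq:G}
G_f(a,e)=\begin{cases}f(a,e)-f(1,e-1)& e\ge1,\\ 0& e=0,\end{cases}
\qquad
\Delta_f(a,b)=\E\,G_f(a+1,b+\Lambda).
\end{equation}
Thus $G_f(a,e)$ is the gain from a delivered command when $e$ units are available. Under action $d$ in state $(a,b)$, the expected value of $f$ at the next state is
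\begin{equation}\label{eq:step}
\E f(a+1,b+\Lambda)-d\,\mu\,\Delta_f(a,b).
\end{equation}

\subsection{Problem Formulation}
We minimize
\begin{equation}
J(\pi)=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E^{\pi}\big[c(A(k))+\kappa\,d(k+1)\big]
\end{equation}
over all causal, possibly randomized, policies $\pi$. A stationary deterministic policy $d(a,b)$ is \emph{battery-monotone} if $d(a,b)\le d(a,b+1)$ for all $a$ and all $0\le b<B_m$. This is the property asked for in \cite[Eq.~(29)]{nep}.

\subsection{Optimality Analysis}
For $0<\beta<1$, let $V_\beta$ be the optimal $\beta$-discounted cost. We write $t^+=\max\{t,0\}$. The next theorem is an application of the standard vanishing-discount method \cite{sennott}.

\begin{theorem}\label{th:acoe}
Along some sequence $\beta\uparrow1$, the limits $g=\lim(1-\beta)V_\beta(1,B_m)$ and $h(s)=\lim\,[V_\beta(s)-V_\beta(1,B_m)]$, $s\in S$, exist. With $\Delta=\Delta_h$, the following hold:
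\begin{enumerate}[label=(\roman*)]
\item The functions $V_\beta$ and $h$ are nonnegative, polynomially bounded, nondecreasing in $a$, and nonincreasing in $b$.
\item For all $(a,b)\in S$,
\begin{equation}\label{eq:acoe}
g+h(a,b)=c(a)+\E h(a+1,b+\Lambda)-\big(\mu\Delta(a,b)-\kappa\big)^+.
\end{equation}
\item The optimal cost is $g$ from every initial state. It is attained by every stationary policy that transmits when $\mu\Delta>\kappa$ and idles when $\mu\Delta<\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:acoe}.
\end{proof}

Fix such a pair $(g,h)$. By (i), $\Delta(a,b)$ is nondecreasing in $a$. Hence the policy $\pi^*$ that transmits in $(a,b)$ exactly when $a\ge\tau_b$, where
\begin{equation}\label{eq:tau}
\tau_b=\inf\{a\ge1:\ \mu\Delta(a,b)\ge\kappa\}\in\{1,2,\dots,\infty\},
\end{equation}
is optimal. This is the age-threshold property of \cite[Theorem~2]{nep}, obtained by the same reasoning. It remains to compare the thresholds with one another.

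\subsection{Structural Properties of the Optimal Policy}
For $e\ge1$, the value of the $e$-th energy unit at age $a$, and its value just after an actuation, are
\begin{equation}\label{eq:m}
m(a,e)=h(a,e-1)-h(a,e),\qquad p_e=m(1,e).
\end{equation}
Both are nonnegative and vanish for $e>B_m$. With $G=G_h$, the definitions give
\begin{equation}\label{eq:Gdiff}
G(a,e+1)-G(a,e)=p_e-m(a,e+1),\qquad e\ge1.
\end{equation}
Inequalities between such differences are a standard route to monotone policies, and they are usually propagated through value iteration \cite{koole}. We instead derive them at the fixed point, using only the equations of the nonempty levels. This is why the next lemma needs no condition on the harvest distribution.

\begin{lemma}\label{lem:marg}
For all $a\ge1$ and $e\ge2$,
\begin{equation}\label{eq:marg}
p_e\le m(a,e)\le \E\,p_{e-1+\Lambda}\le p_{e-1}.
\end{equation}
\end{lemma}
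\begin{proof}
See Appendix~\ref{app:marg}.
\end{proof}

To treat the empty battery, define a sequence that depends only on the harvest distribution:
\begin{equation}\label{eq:u}
u_0=1,\qquad \lb\,u_{n+1}=Q_n+\sum_{i=1}^{n}Q_{n+1-i}\,u_i,\quad n\ge0.
\end{equation}
In particular, $u_1=\lambda/\lb$. Equations \eqref{eq:u} are the classical level-crossing equations of the M/G/1-type chain $X\mapsto(X-1)^++\Lambda$, so $u$ is its invariant measure, which need not be summable. Put
\begin{equation}
\chi_n=\lb\,(u_1u_n-u_{n+1})=\lambda u_n-\lb u_{n+1},\qquad n\ge1.
\end{equation}

\begin{lemma}\label{lem:empty}
For every $a\ge1$, there are numbers $\nu_1,\dots,\nu_{B_m}\ge0$ such that
\begin{equation}\label{eq:empty}
\lambda\Delta(a,1)-\Delta(a,0)=\sum_{n=1}^{B_m}\nu_n\chi_n.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:empty}.
\end{proof}

\begin{theorem}\label{th:main}
Fix a harvest distribution with $0<\lambda<1$.
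\begin{enumerate}[label=(\roman*)]
\item For every $B_m$, $\mu$, $\kappa$, and penalty $c$, the optimal thresholds satisfy $\tau_1\ge\tau_2\ge\dots\ge\tau_{B_m}$.
\item Suppose that
\begin{equation}\label{eq:cond}
u_{n+1}\le u_1u_n
\end{equation}
for $n=1,\dots,B_m$. Then, for every $\mu$, $\kappa$, and penalty $c$,
\begin{equation}\label{eq:order}
\tau_0\ge\tau_1\ge\dots\ge\tau_{B_m},
\end{equation}
so the optimal policy $\pi^*$ is battery-monotone.
\item Suppose that \eqref{eq:cond} fails for some $n\ge1$. Take $B_m=n$, $\mu=1$, and $\kappa=0$. Then there is a $\theta\in(0,1)$ such that, for the penalty $c(1)=0$, $c(2)=\theta$, $c(a)=1$ for $a\ge3$, no battery-monotone policy is optimal.
\end{enumerate}
Consequently, for each $N\in\{1,2,\dots,\infty\}$, a battery-monotone optimal policy exists for all finite capacities $B_m\le N$ and all $\mu$, $\kappa$, and $c$ if and only if \eqref{eq:cond} holds for all integers $1\le n\le N$.
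\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:open}
Condition \eqref{eq:cond} holds for all $n\ge1$ whenever
\begin{equation}\label{eq:tail}
Q_n\le\lambda Q_{n-1}\qquad\text{for all }n\ge1.
\end{equation}
This includes all log-concave harvest distributions, such as the Bernoulli, binomial, Poisson, and geometric ones. In particular, in the MDP of \cite{nep} with $0<\mu,\lambda<1$ and any $A_m$ and $B_m$, the optimal policy determined by the Bellman equation has the battery-threshold structure \cite[Eq.~(29)]{nep}.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

The ordering also allows us to locate the thresholds.

\begin{theorem}\label{th:loc}
Let $c(a)=a$ and $\kappa=0$, so that $g$ is the optimal average AoA. Put $\gamma=g-1/\mu$. Then $\gamma\ge0$, and the following hold:
\begin{enumerate}[label=(\roman*)]
\item For every harvest distribution, $\tau_{B_m}=\max\{1,\lceil\gamma\rceil\}$.
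\item For Bernoulli arrivals and every $\mu$ and $B_m$,
\begin{equation}
\tau_{B_m}\le\dots\le\tau_1\le\tau_0\le\lceil 3/\lambda-\gamma\rceil\le\lceil3/\lambda\rceil.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:loc}.
\end{proof}

\begin{remark}
Theorem~\ref{th:main}(iii) chooses the channel and the penalty to suit the harvest distribution. It does not assert that monotonicity fails in every system that violates \eqref{eq:cond}. The ordering can, however, fail for the plain AoA with any $\mu$ and $B_m$. Let $\kappa=0$ and $\Lambda\in\{0,B_m+1\}$. Then $\Delta(1,0)=\lambda[h(2,B_m)-h(1,B_m)]\ge\lambda$ by \eqref{eq:acoe}, so $\tau_0=1$. If $K$ slots contain $n$ actuations, their ages sum to at least $K^2/(2n+2)$. Since $\E n\le B_m+K\lambda(B_m+1)$, Jensen's inequality gives $g\ge1/(2\lambda(B_m+1))$. By Theorem~\ref{th:loc}(i), $\tau_{B_m}\to\infty$ as $\lambda\to0$, while $\tau_0$ stays equal to $1$.
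\end{remark}

\section{AoA-Optimality of the AoI-Optimal Policy}
In the model of \cite{nep}, the AoI is minimized by the greedy policy, which transmits in every slot. For Bernoulli arrivals, its average AoA is \cite[Theorem~3]{nep}
\begin{equation}\label{eq:greedycost}
\frac1\mu+\frac{\lb}{\lambda\,(1+r+\dots+r^{B_m})},\qquad r=\frac{\mb\lambda}{\mu\lb}.
\end{equation}
The next theorem states exactly when this value is the minimum.

\begin{theorem}\label{th:greedy}
For Bernoulli arrivals, $c(a)=a$, and $\kappa=0$, the greedy policy minimizes the average AoA if and only if $\mu<1$ and
\begin{equation}\label{eq:region}
\sum_{i=1}^{B_m}\left(\frac{\mu\lb}{\mb\lambda}\right)^{i}\le\frac{\lambda}{\lb}.
\end{equation}
Otherwise, idling in the single state $(1,0)$ already gives a strictly smaller average AoA.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:greedy}.
\end{proof}

\section{Results}
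In this section, we evaluate the two criteria in examples and relate them to the observations of \cite{nep}. All values are exact.

\subsection{Illustration of the Results}
Table~\ref{tab:laws} applies \eqref{eq:cond} to five harvest distributions. In the third row, $u_{n+1}=u_n+u_{n-1}$ for $n\ge3$, so $u_{n+1}\le2u_n<u_1u_n$ for all $n\ge1$. This distribution violates \eqref{eq:tail} at $n=2$, so the tail condition is not necessary. In the fourth row, monotonicity is guaranteed for a one-unit battery and can fail for a two-unit battery.

\begin{table}[h]
\centering
\caption{The criterion of Theorem~\ref{th:main} for five harvest distributions}
\label{tab:laws}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
$\Pr\{\Lambda=0\},\Pr\{\Lambda=1\},\dots$ & $u_1,u_2,\dots$ & Condition \eqref{eq:cond}\\
\hline
$\lb,\ \lambda$ & $\lambda/\lb,\ 0,\ 0,\dots$ & holds for all $n$\\
$\lb,\ \lb\lambda,\ \lb\lambda^2,\dots$ & $u_n=(\lambda/\lb)^n$ & holds with equality for all $n$\\
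$1/4,\ 1/2,\ 0,\ 1/4$ & $3,\ 4,\ 8,\ 12,\ 20,\dots$ & holds for all $n$\\
$1/2,\ 3/8,\ 0,\ 1/8$ & $1,\ 1/2,\ 5/8,\dots$ & holds for $n=1$, fails for $n=2$\\
$\lb,\ 0,\ \lambda$ & $\lambda/\lb,\ \lambda/\lb^2,\dots$ & fails for $n=1$\\
\hline
\end{tabular}
\end{table}

\subsection{Analysis of the Results}
The left side of \eqref{eq:region} increases strictly with $\mu$ and with $B_m$. The greedy region is therefore $\{\mu\le\mu_{B_m}(\lambda)\}$ for a boundary that decreases strictly with the capacity. Solving \eqref{eq:region} with equality gives
\begin{equation}
\mu_1(\lambda)=\frac{\lambda^2}{\lambda^2+\lb^2},\qquad
\lim_{B_m\to\infty}\mu_{B_m}(\lambda)=\frac{\lambda^2}{\lambda^2+\lb}<\lambda.
\end{equation}
At $\lambda=1/2$, the boundary is $1/2$ for $B_m=1$, is $(3-\sqrt5)/2$ for $B_m=2$, and tends to $1/3$.

The identity $\mu_1(1-\lambda)=1-\mu_1(\lambda)$ is an exact form of the symmetry about $(1/2,1/2)$ noticed in \cite{nep} for a one-unit battery. For $B_m=10$, the simulations of \cite{nep} show a transmission rate close to one up to about the line $\mu=\lambda$. The exact greedy boundary does not converge to that line. Between the two curves, the greedy policy is strictly suboptimal. Its loss is nevertheless exponentially small in $B_m$, by \eqref{eq:greedycost}, $r>1$, and $g\ge1/\mu$.

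\section{Conclusion}
Under Bernoulli arrivals, the AoA-optimal policy has a threshold in the battery level as well as in the age, which answers the question of \cite{nep}. Under general i.i.d.\ harvests, only the empty battery can break this structure. Condition \eqref{eq:cond} characterizes the distributions for which it never does, whatever the capacity, channel, penalty, and price. For Bernoulli arrivals and the plain average AoA, all thresholds are at most $\lceil3/\lambda\rceil$, and the greedy region is given exactly by \eqref{eq:region}. Harvests that are correlated over time are not covered by these results.

\appendices

\section{Proof of Theorem~\ref{th:acoe}}\label{app:acoe}
We use two standard facts for MDPs with countably many states, finitely many actions, and nonnegative costs \cite[Chapters~4 and~6]{sennott}. First, $V_\beta$ is the limit of value iteration started from zero, and it satisfies the discounted Bellman equation. By \eqref{eq:step}, that equation reads
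\begin{equation}\label{eq:dcoe}
V_\beta(a,b)=c(a)+\beta\,\E V_\beta(a+1,b+\Lambda)-\big(\beta\mu\Delta_{V_\beta}(a,b)-\kappa\big)^+.
\end{equation}
Second, $J(\pi)\ge\limsup_{\beta\uparrow1}(1-\beta)V_\beta(s)$ for every policy $\pi$ and initial state $s$.

Never transmitting gives $V_\beta(a,b)\le\sum_{k\ge0}\beta^kc(a+k)$, so $V_\beta$ is finite and polynomially bounded. Let $a\le a'$ and $b\ge b'$, and apply the same $(d,M,\Lambda)$ to $(a,b)$ and $(a',b')$. The two next states are ordered in the same way. This is clear if both systems actuate or neither does. In the remaining case, only the first actuates, and the second ends the slot with an empty battery. By induction, all value iterates are nondecreasing in $a$ and nonincreasing in $b$, and so is $V_\beta$. In particular, $h_\beta:=V_\beta-V_\beta(1,B_m)\ge0$.

Consider the policy that transmits only when the battery is full. It reaches $(1,B_m)$ at the end of any $B_m+1$ consecutive slots that all have $\Lambda\ge1$ and whose last slot has $M=1$. The hitting time of $(1,B_m)$ thus has a geometric tail, uniformly in the initial state. The expected cost up to that time, starting from age $a$, is at most a polynomial $\Phi(a)$ that does not depend on $\beta$. Hence $0\le h_\beta(a,b)\le\Phi(a)$. Equation \eqref{eq:dcoe} at $(1,B_m)$ also gives $0\le(1-\beta)V_\beta(1,B_m)\le c(1)+\Phi(2)$.

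A diagonal argument now yields the limits $g$ and $h$, and proves (i). Each expectation in \eqref{eq:dcoe} involves finitely many states. Subtracting $V_\beta(1,B_m)$ and passing to the limit therefore gives (ii).

For a policy as in (iii), summing \eqref{eq:acoe} along the trajectory shows that the expected cost of $K$ slots is $Kg+h(s(0))-\E h(s(K))\le Kg+h(s(0))$. Its average cost is thus at most $g$. By the second standard fact, no policy has average cost below $g$. \hfill\qed

\section{Proofs of Lemmas~\ref{lem:marg} and~\ref{lem:empty}}
\subsection{Proof of Lemma~\ref{lem:marg}}\label{app:marg}
The inequalities survive pointwise limits, so it suffices to prove them for $V_\beta$. In this proof, $G$, $\Delta$, $m$, and $p$ are formed from $V_\beta$. Identity \eqref{eq:Gdiff} remains valid.

We use the following observation twice. Fix $e\ge2$, and let $\xi(a,j)\ge0$, for $a\ge1$ and $j\ge e$, be bounded by a polynomial in $a$. Then
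\begin{equation}\label{eq:contract}
\xi(a,j)\le\beta\,\E\,\xi(a+1,j+\Lambda)\ \text{ for all } a\ge1,\ j\ge e\quad\Longrightarrow\quad\xi\equiv0.
\end{equation}
Indeed, $k$ iterations bound $\xi(a,j)$ by $\beta^k$ times a polynomial in $a+k$.

For $e\ge2$, put
\[
L(a,e)=\E\,m(a+1,e+\Lambda),\qquad R_e=\E\,p_{e-1+\Lambda}.
\]
Let $2\le e\le B_m$. Since $e-1\ge1$, identity \eqref{eq:Gdiff} gives
\begin{equation}\label{eq:Ddiff}
\Delta(a,e)-\Delta(a,e-1)=R_e-L(a,e).
\end{equation}
Subtracting \eqref{eq:dcoe} at level $e$ from \eqref{eq:dcoe} at level $e-1$ gives
\begin{equation}\label{eq:mrec}
m(a,e)=\beta L(a,e)+\big(\beta\mu\Delta(a,e)-\kappa\big)^+-\big(\beta\mu\Delta(a,e-1)-\kappa\big)^+.
\end{equation}
The map $t\mapsto t^+$ is nondecreasing and $1$-Lipschitz. So, for some $\vartheta=\vartheta(a,e)\in[0,\mu]$,
\begin{equation}\label{eq:convex}
m(a,e)=\beta\big[(1-\vartheta)L(a,e)+\vartheta R_e\big].
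\end{equation}

\emph{Upper bounds.} Fix $e\ge2$ and a constant $\zeta\ge0$. We claim that
\begin{equation}\label{eq:max}
R_j\le\zeta\ \text{ for all }j\ge e\quad\Longrightarrow\quad m(a,j)\le\beta\zeta\ \text{ for all }a\ge1,\ j\ge e.
\end{equation}
Let $\xi(a,j)=(m(a,j)-\beta\zeta)^+$, which vanishes for $j>B_m$. For $e\le j\le B_m$, \eqref{eq:convex} gives
\[
\xi(a,j)\le\beta\,(L(a,j)-\zeta)^+\le\beta\,\E\,\xi(a+1,j+\Lambda).
\]
Thus \eqref{eq:contract} proves the claim.

Let $P_i=\max_{j\ge i}p_j$. Taking $\zeta=P_{e-1}$ and $a=1$ in \eqref{eq:max} gives $P_e\le\beta P_{e-1}$. As $P_{e-1}=\max\{p_{e-1},P_e\}$, $p_{e-1}\ge0$, and $\beta<1$, this forces $P_{e-1}=p_{e-1}$. Hence $p_1\ge p_2\ge\cdots$. It follows that $R_j$ is nonincreasing in $j$ and that $R_e\le p_{e-1}$. We may now take $\zeta=R_e$ in \eqref{eq:max}, which gives $m(a,e)\le R_e$. This proves the last two inequalities of \eqref{eq:marg}.

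\emph{Lower bound.} By the upper bounds, $m(a+1,e+\Lambda)\le p_{e-1+\Lambda}$, so $L(a,e)\le R_e$. We have $t^+-(t-v)^+=\min\{t^+,v\}$ for $v\ge0$. Therefore, for $2\le e\le B_m$, \eqref{eq:Ddiff} and \eqref{eq:mrec} give
\[
m(a,e)=\min\Big\{\beta L(a,e)+\big(\beta\mu\Delta(a,e)-\kappa\big)^+,\ \ \beta\mb L(a,e)+\beta\mu R_e\Big\}.
\]
Recall that $\Delta(a,e)$ is nondecreasing in $a$. When $a$ is replaced by $a+1$, each of the two expressions therefore decreases by at most $\beta(L(a,e)-L(a+1,e))^+$. Put $\xi(a,e)=(m(a,e)-m(a+1,e))^+$, which vanishes for $e>B_m$. Then
\[
\xi(a,e)\le\beta\,\big(L(a,e)-L(a+1,e)\big)^+\le\beta\,\E\,\xi(a+1,e+\Lambda),\qquad e\ge2.
\]
By \eqref{eq:contract}, $\xi\equiv0$. Hence $m(a,e)\ge m(1,e)=p_e$. \hfill\qed

\subsection{Proof of Lemma~\ref{lem:empty}}\label{app:empty}
We first record some identities for the sequence $u$. Let $U_n=u_0+\dots+u_n$. Set $W_n=U_{n+1}$ for $n\ge0$, $W_n=0$ for $n<0$, and $w_n=W_n-W_{n-1}$. Then $w_0=1+u_1=1/\lb$, and $w_n=u_{n+1}$ for $n\ge1$. For $n\ge1$, \eqref{eq:u} reads $\lb w_n=\sum_{j=1}^nQ_jw_{n-j}$. Since $Q_0=\lambda$, we obtain, for all integers $n$,
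\begin{equation}\label{eq:renew}
w_n-\sum_{j\ge0}Q_jw_{n-j}=\ind{n=0},\qquad W_n-\sum_{j\ge0}Q_jW_{n-j}=\ind{n\ge0},
\end{equation}
where the second identity follows by summing the first. Telescoping gives $W_n-\E W_{n-\Lambda}=\sum_{j\ge0}Q_jw_{n-j}=w_n-\ind{n=0}$. Hence
\begin{equation}\label{eq:EW}
\E W_{n-\Lambda}=W_{n-1}+\ind{n=0}=U_n,\qquad n\ge0.
\end{equation}
For $n\ge1$, it follows that
\begin{equation}\label{eq:chi}
\E\big[W_{n-\Lambda}\ind{\Lambda\ge1}\big]-\lambda\,\E W_{n-1-\Lambda}=U_n-\lb U_{n+1}-\lambda U_{n-1}=\chi_n.
\end{equation}

Now fix $a$, and for $e\ge1$ let $\delta_e=G(a+1,e+1)-G(a+1,e)=p_e-m(a+1,e+1)$. This is zero for $e>B_m$. Lemma~\ref{lem:marg} gives both $\delta_e\le p_e-p_{e+1}$ and $\delta_e\ge p_e-\E p_{e+\Lambda}$. Combining them,
\[
\delta_e\ge p_e-\E p_{e+\Lambda}=\sum_{j\ge0}Q_j\,(p_{e+j}-p_{e+j+1})\ge\sum_{j\ge0}Q_j\,\delta_{e+j}.
\]
Therefore
\begin{equation}\label{eq:nu}
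\nu_e:=\delta_e-\sum_{j\ge0}Q_j\,\delta_{e+j}\ge0,\qquad 1\le e\le B_m.
\end{equation}
As a linear system for $\delta_1,\dots,\delta_{B_m}$, \eqref{eq:nu} is triangular with diagonal entries $\lb>0$. By \eqref{eq:renew}, its unique solution is $\delta_e=\sum_{n=1}^{B_m}\nu_nw_{n-e}$. Summing these increments gives
\[
G(a+1,e)=G(a+1,B_m+1)-\sum_{n=1}^{B_m}\nu_nW_{n-e},\qquad e\ge1.
\]
Insert this into $\Delta(a,1)=\E G(a+1,1+\Lambda)$ and $\Delta(a,0)=\E[G(a+1,\Lambda)\ind{\Lambda\ge1}]$. The constant term cancels in $\lambda\Delta(a,1)-\Delta(a,0)$, and \eqref{eq:chi} gives \eqref{eq:empty}. \hfill\qed

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:open}}\label{app:main}
\subsection{Proof of Theorem~\ref{th:main}(i) and (ii)}
By \eqref{eq:Gdiff} and Lemma~\ref{lem:marg}, $G(a,e)$ is nondecreasing in $e\ge1$. So $\Delta(a,1)\le\dots\le\Delta(a,B_m)$, which proves (i).

Under the hypothesis of (ii), $\chi_1,\dots,\chi_{B_m}\ge0$, and Lemma~\ref{lem:empty} gives $\Delta(a,0)\le\lambda\Delta(a,1)$. If $\mu\Delta(a,0)\ge\kappa$, then $\Delta(a,0)\ge0$, and therefore $\Delta(a,1)\ge\Delta(a,0)/\lambda\ge\Delta(a,0)$. This proves $\tau_0\ge\tau_1$.

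Both arguments apply unchanged if the inequality in \eqref{eq:tau} is made strict. Hence (i) and (ii) also hold when ties are resolved by idling. \hfill\qed

\subsection{Proof of Theorem~\ref{th:main}(iii)}
We use the identity behind the classical policy-improvement step \cite[Chapter~8]{puterman}. Let $\kappa=0$, and suppose that $(\hat g,\hat h)$ solves the evaluation equation of the greedy policy,
\begin{equation}\label{eq:poisson}
\hat g+\hat h(a,b)=c(a)+\E\hat h(a+1,b+\Lambda)-\mu\hat\Delta(a,b),\qquad\hat\Delta=\Delta_{\hat h}.
\end{equation}
Combining \eqref{eq:step} with \eqref{eq:poisson} and summing over the slots gives, for every policy,
\begin{equation}\label{eq:diff}
\sum_{k=0}^{K-1}\E\,c(A(k))=K\hat g+\hat h(s(0))-\E\hat h(s(K))+\mu\sum_{k=0}^{K-1}\E\big[(1-d(k+1))\,\hat\Delta(s(k))\big].
\end{equation}

Assume that $\chi_n<0$, and let $B_m=n$ and $\mu=1$. Then $u_{n+1}>0$, so $Q_1>0$ by \eqref{eq:u}. Again by \eqref{eq:u}, all $u_i$ are then positive, so $U_i$ is strictly increasing.

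\emph{Step 1: Evaluating the greedy policy.} For the penalty in the theorem, with $\theta\in[0,1]$, define
\[
\hat g=\frac{\theta+\lb(1-\theta)}{W_n},\qquad \hat p_e=\hat g\,W_{n-e},\qquad H(b)=\sum_{e>b}\hat p_e,\qquad
\psi(a)=\sum_{k\ge0}\lb^k\big[c(a+k)-c(1+k)\big].
\]
Set $\hat h(a,b)=H(b)+c(a)$ for $b\ge1$, and $\hat h(a,0)=H(0)+\psi(a)$. Note that $\hat h(1,b)=H(b)$ for all $b$.

For $1\le b\le n$, \eqref{eq:poisson} reads $\hat g+H(b)=\E H(b-1+\Lambda)$. This holds because, by \eqref{eq:renew},
\[
H(b-1)-\E H(b-1+\Lambda)=\sum_{j\ge0}Q_j\hat p_{b+j}=\hat p_b-\hat g.
\]
For $b=0$, \eqref{eq:poisson} reads
\[
\hat g+H(0)+\psi(a)=c(a)+\lb\big[H(0)+\psi(a+1)\big]+\E\big[H(\Lambda-1)\ind{\Lambda\ge1}\big].
\]
Since $\psi(a)=c(a)+\lb[\psi(a+1)-\psi(2)]$, this reduces to $\hat g=\lb\psi(2)-\sum_{j\ge1}Q_j\hat p_j$. That equality holds because $\psi(2)=\theta+\lb(1-\theta)=\hat gW_n$ and, by \eqref{eq:renew}, $\sum_{j\ge1}Q_j\hat p_j=\hat g(\lb W_n-1)$. Thus $(\hat g,\hat h)$ solves \eqref{eq:poisson}, and $\hat h$ is bounded.

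We have $G_{\hat h}(a,e)=c(a)-\hat p_e$ for $e\ge1$. By \eqref{eq:EW} and \eqref{eq:chi},
\begin{equation}\label{eq:Dhat}
\hat\Delta(a,b)=c(a+1)-\hat g\,U_{n-b}\quad(1\le b\le n),\qquad
\hat\Delta(a,0)=\lambda\hat\Delta(a,1)-\hat g\,\chi_n.
\end{equation}

\emph{Step 2: Choosing $\theta$.} The quantity $\hat\Delta(1,1)=\theta-\hat gU_{n-1}$ is affine in $\theta$. It is negative at $\theta=0$, and it equals $1-U_{n-1}/U_{n+1}>0$ at $\theta=1$. Let $\theta_0\in(0,1)$ be its zero. At $\theta_0$, \eqref{eq:Dhat} shows that $\hat\Delta(s)>0$ for every $s\ne(1,1)$, because $\theta_0<1$, $\hat g>0$, $U$ is strictly increasing, and $\chi_n<0$.

For $a\ge2$, $\hat\Delta(a,b)$ does not depend on $a$, so only finitely many continuous functions of $\theta$ are involved. We can therefore fix $\theta$ slightly below $\theta_0$, and $\varepsilon,\eta>0$, such that
\begin{equation}
\hat\Delta(1,1)=-\varepsilon,\qquad \hat\Delta(s)\ge\eta\ \text{ for all } s\ne(1,1),\qquad \varepsilon\le\lb^2\eta.
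\end{equation}

\emph{Step 3: A policy with cost below $\hat g$.} Let $\pi'$ idle only in $(1,1)$. From any other state, a slot with $\Lambda\ge2$ leads to some $(1,b)$ with $b\ge1$. Then $b-1$ slots with $\Lambda=0$ lead to $(1,1)$. Hence $(1,1)$ is reached within $n$ slots with probability at least $Q_1\lb^{n-1}$, and the expected number of visits to it grows at least linearly in $K$. By \eqref{eq:diff}, $J(\pi')<\hat g$.

\emph{Step 4: Battery-monotone policies cost at least $\hat g$.} Let $d$ be battery-monotone. Let $v(s)$ be the expected number of visits to $s$ at times $0,\dots,K-1$, and let $\Sigma=\sum_{s:\,d(s)=0}v(s)\hat\Delta(s)$ be the last sum in \eqref{eq:diff}. If $d(1,1)=1$, then $\Sigma\ge0$.

Otherwise $d(1,1)=0$, and monotonicity forces $d(1,0)=0$. Idling in $(1,1)$ leads to $(2,1)$ with probability at least $\lb$, so $v(2,1)\ge\lb v(1,1)-1$. There are two cases.
\begin{itemize}
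\item If $d(2,1)=0$, then $\Sigma\ge\eta v(2,1)-\varepsilon v(1,1)\ge-\eta$.
\item If $d(2,1)=1$, then $(2,1)$ leads to $(1,0)$ with probability $\lb$. Hence $v(1,0)\ge\lb^2v(1,1)-2$, and $\Sigma\ge\eta v(1,0)-\varepsilon v(1,1)\ge-2\eta$.
\end{itemize}
In all cases $\Sigma$ is bounded below uniformly in $K$. By \eqref{eq:diff}, $J(d)\ge\hat g>J(\pi')$. \hfill\qed

\subsection{Proof of Corollary~\ref{cor:open}}\label{app:cor}
Under \eqref{eq:tail}, for $n\ge1$, two applications of \eqref{eq:u} give
\[
\lb u_{n+1}\le\lambda\Big(Q_{n-1}+\sum_{i=1}^{n}Q_{n-i}u_i\Big)=\lambda\,(\lb u_n+Q_0u_n)=\lambda u_n,
\]
which is \eqref{eq:cond}. Suppose that $q_i=\Pr\{\Lambda=i\}$ is log-concave, meaning that its support is an interval on which $q_{i+1}/q_i$ is nonincreasing. Then $q_0q_{n+i}\le q_nq_i$. Summing over $i\ge1$ gives $\lb Q_n\le\lambda(Q_{n-1}-Q_n)$, which is \eqref{eq:tail}.

Now take Bernoulli arrivals, $\kappa=0$, $c(a)=\min\{a,A_m\}$, and $\mu<1$. Every value iterate is constant in $a$ for $a\ge A_m$, and hence so is $h$. The restriction of $h$ to $a\le A_m$ thus solves the Bellman equation of \cite{nep}.

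Let $h'$ be another solution of that equation, and put $f=h-h'$. Let $\mathbf T$ and $\mathbf T'$ be the transition matrices of policies that attain the minimum for $h$ and $h'$, respectively. Then $\mathbf Tf\le f\le\mathbf T'f$. So the set of minimizers of $f$ is closed under $\mathbf T$, and the set of maximizers is closed under $\mathbf T'$. Under any policy, a long enough run of slots with $\Lambda=1$ and $M=0$ leads to $(A_m,B_m)$. This state belongs to both sets, so $f$ is constant.

The policy of \cite{nep} therefore transmits exactly when $\Delta>0$. It is battery-monotone by Theorem~\ref{th:main}(ii), with ties resolved by idling. \hfill\qed

\section{Proof of Theorem~\ref{th:loc}}\label{app:loc}
The AoA is at least the time since the last slot with $M=1$, so $g\ge1/\mu$. The right side of \eqref{eq:acoe} is $a$ plus the minimum over $d$ of the expected value of $h$ at the next state, and this minimum is nondecreasing in $a$. Thus $h(a+1,b)\ge h(a,b)+1$. It follows that $\Delta(a+1,b)\ge\Delta(a,b)+\lambda$, so all thresholds are finite.

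\subsection{Proof of Theorem~\ref{th:loc}(i)}
Let $f(a)=h(a,B_m)-\E h(1,B_m-1+\Lambda)$, so that $\Delta(a,B_m)=f(a+1)$. For $a\ge\tau_{B_m}$, \eqref{eq:acoe} gives $f(a)=a-g+\mb f(a+1)$. Since $f$ is polynomially bounded,
\[
f(a)=\sum_{k\ge0}\mb^k(a+k-g)=\frac{a-1-\gamma}{\mu},\qquad a\ge\tau_{B_m}.
\]
From $f(\tau_{B_m}+1)\ge0$ we get $\tau_{B_m}\ge\gamma$. If $\tau_{B_m}\ge2$, then $f(\tau_{B_m})<0$, so $\tau_{B_m}-1<\gamma$. These two facts prove the formula. \hfill\qed

\subsection{Proof of Theorem~\ref{th:loc}(ii)}
The ordering follows from Corollary~\ref{cor:open} and Theorem~\ref{th:main}(ii). The greedy cost \eqref{eq:greedycost}, which is rederived in Appendix~\ref{app:greedy}, gives $\gamma\le\lb/\lambda$. It suffices to show that $\tau_0-1<3/\lambda-\gamma$. This is clear if $\tau_0=1$, so let $\tau_0\ge2$.

By \eqref{eq:acoe} and optional stopping, every policy and every stopping time $T'$ with a geometric tail satisfy
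\begin{equation}\label{eq:stop}
h(s(0))\le\E\Big[\sum_{k=0}^{T'-1}(A(k)-g)+h(s(T'))\Big],
\end{equation}
with equality under $\pi^*$. Optional stopping applies because $h$ is polynomially bounded and $A(k)\le A(0)+k$. Let $C(t)=t(t+1)/2$, and let $X$ be the number of transmissions up to and including the first channel success. Then $\E X=1/\mu$, $\E C(X)=1/\mu^2$, and $C(t+X)=C(t)+tX+C(X)$.

By \eqref{eq:order}, the policy $\pi^*$ started in $(\tau_0,1)$ transmits until the first success. It then reaches some state $(1,B')$. Hence
\[
h(\tau_0,1)=\frac{\tau_0-1-\gamma}{\mu}+\E h(1,B').
\]
On the other hand, $0>\Delta(\tau_0-1,0)=\lambda[h(\tau_0,1)-h(1,0)]$. Lemma~\ref{lem:marg} gives $h(1,0)-h(1,B')\le p_1B'$. Together,
\begin{equation}\label{eq:tau0}
\tau_0-1<\gamma+\mu\,p_1\,\E B'.
\end{equation}

\emph{Case $B_m\ge2$.} The level $B'$ is at most the number of arrivals in $X$ slots, so $\E B'\le\lambda/\mu$. To bound $p_1$, start in $(1,0)$, idle until the time $T$ of the second arrival, and then transmit until the first success. The final state has age $1$ and a nonempty battery. Also, $\E T=2/\lambda$, $\E C(T)=3/\lambda^2$, and $T$ is independent of $X$. By \eqref{eq:stop},
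\[
p_1\le\frac3{\lambda^2}+\frac2{\lambda\mu}+\frac1{\mu^2}-g\Big(\frac2\lambda+\frac1\mu\Big)=\frac3{\lambda^2}-\gamma\Big(\frac2\lambda+\frac1\mu\Big).
\]
Then \eqref{eq:tau0} gives $\tau_0-1<\gamma+\lambda p_1\le3/\lambda-\gamma$.

\emph{Case $B_m=1$.} Here $B'=1$ exactly when energy arrives in the slot of the success, so $\E B'=\lambda$. From $(1,1)$, the policy $\pi^*$ idles for $t=\tau_1-1$ slots and then transmits until the first success. It ends in $(1,0)$ with probability $\lb$, and in $(1,1)$ otherwise. Equality in \eqref{eq:stop} gives
\[
\lb p_1=\E\big[g(t+X)-C(t+X)\big]=\frac\gamma\mu+\gamma t-C(t)\le\frac\gamma\mu+\frac{\gamma^2}2.
\]
As $\lambda\gamma/\lb\le1$, this yields $\mu\lambda p_1\le1+\gamma/2$. Then \eqref{eq:tau0} gives $\tau_0-1<1+3\gamma/2\le3/\lambda-\gamma$, where the last step uses $\gamma\le1/\lambda-1$. \hfill\qed

\section{Proof of Theorem~\ref{th:greedy}}\label{app:greedy}
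Put $x=\mu\lb$ and $y=\mb\lambda$, so that $r=y/x\ge0$. Let $Z_n=1+r+\dots+r^n$ for $n\ge0$, and $Z_n=0$ for $n<0$. Define
\[
\hat g=\frac1\mu+\frac{\lb}{\lambda Z_{B_m}},\qquad \hat p_e=\frac{Z_{B_m-e}}{\mu\lambda Z_{B_m}},\qquad H(b)=\sum_{e>b}\hat p_e,\qquad \alpha=\frac1\mu+\frac{\lb}{\lambda}.
\]
Set $\hat h(a,b)=H(b)+(a-1)/\mu$ for $b\ge1$, and $\hat h(a,0)=H(0)+(a-1)\alpha$.

For $1\le b\le B_m$, the terms in $a$ cancel in \eqref{eq:poisson}, which becomes $\hat g-1/\mu=x\hat p_b-y\hat p_{b+1}$. This holds because $Z_n-rZ_{n-1}=1$ for $n\ge0$. For $b=0$, \eqref{eq:poisson} becomes
\[
\hat g+(a-1)\alpha=a+\lb a\alpha+\frac{ya}{\mu}-y\hat p_1.
\]
This holds because $\lambda\alpha=1+y/\mu$ and $y\hat p_1=(\lb/\lambda)(1-1/Z_{B_m})$. So \eqref{eq:diff} applies. Moreover, $\hat h$ is nonnegative and at most linear in $a$. The greedy policy actuates with probability at least $\mu\lambda$ in every slot, so $\E\hat h(s(K))$ stays bounded under it. Its cost is therefore $\hat g$, in agreement with \eqref{eq:greedycost}.

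For $e\ge1$ we have $G_{\hat h}(a+1,e)=a/\mu-\hat p_e$, which is smallest at $a=e=1$. Also, $\hat\Delta(1,0)=\lambda(1/\mu-\hat p_1)$.

Suppose first that $\hat p_1\le1/\mu$. Then $\hat\Delta\ge0$ in all states. Under any policy of finite average AoA, $\E A(K)$ is bounded along a subsequence, and hence so is $\E\hat h(s(K))$. By \eqref{eq:diff}, that policy costs at least $\hat g$. The greedy policy is thus optimal.

Suppose next that $\hat p_1>1/\mu$, and let $\pi'$ idle only in $(1,0)$. From $(a,b)$ with $b\ge1$, a run of $b$ slots with $M=1$ and $\Lambda=0$ leads to $(1,0)$. From $(a,0)$ with $a\ge2$, one slot with $M=\Lambda=1$ does so. The expected number of visits to $(1,0)$ therefore grows at least linearly in $K$. Since $\hat\Delta(1,0)<0$ and $\hat h\ge0$, \eqref{eq:diff} gives $J(\pi')<\hat g$.

Finally, $\hat p_1\le1/\mu$ is equivalent to $Z_{B_m-1}\le\lambda Z_{B_m}$, that is, to $\lb Z_{B_m-1}\le\lambda r^{B_m}$. This fails for $\mu=1$, where $r=0$. For $\mu<1$, dividing by $\lb r^{B_m}$ gives \eqref{eq:region}. \hfill\qed

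\end{document}
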